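\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fo}{f_{\mathrm{out}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Polarized consensus-based dynamics with small noise converge\\ for every Lipschitz objective on a compact convex domain}
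\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polarized consensus-based optimization (CBO) is a bounded confidence model in which neighbors are weighted by the Gibbs factor of an objective function. We prove that it converges to finitely many consensus points from every initial distribution. The result holds on compact convex domains in any dimension, for every Lipschitz objective and every finite inverse temperature. The kernel may be any radially non-increasing function which is positive and Lipschitz near the origin, for instance the discontinuous bounded confidence kernel. We treat the projected Euler--Maruyama scheme with step size below one and sufficiently small noise, both in the mean-field regime and for finite swarms, as well as the noise-free equation in continuous time. The energy which is monotone in the absence of an objective loses this property here. We replace it by a multiscale Lyapunov function, which bounds the total interaction independently of the number of particles. For noise-free finite swarms with the bounded confidence kernel and low temperature, we also show that every well-separated, locally convex global minimum with an initial particle nearby keeps its own consensus point forever.
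\end{abstract}

\section{Introduction}

Consensus-based optimization (CBO) minimizes an objective $V$ by pulling particles towards their mean with respect to the weights $\exp(-\beta V)$. It was introduced in \cite{pinnau}, and its mean-field convergence was analyzed in \cite{carrillo,fkr}. Since all particles share one mean, a run can locate at most one minimizer. Bungert, Roith and Wacker \cite{brw} removed this restriction by localizing the mean with a kernel. In their \emph{polarized} method the swarm can split into clusters, each with its own consensus point.

The most basic question about this method is whether the clusters settle down. In \cite{brw} convergence is studied for $\beta=\infty$ and strongly convex $V$, where only one cluster forms, and convergence under weaker assumptions is posed as an open problem. Fornasier and Sun \cite{fs} treat non-convex objectives with a modified kernel. For a prescribed accuracy they choose parameters such that the law concentrates near the set of minimizers within a finite time horizon. This does not describe the limit $t\to\infty$ at fixed parameters.

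For strictly positive kernels on a bounded domain, the noise-free dynamics contract to a single point by an elementary argument. Lasting polarization thus requires a kernel of finite range, which leads to the bounded confidence model of Hegselmann and Krause \cite{hk}. For a fixed number $J$ of agents, convergence of such models follows from theorems on reciprocal averaging \cite{lorenz,ht}. The quantitative versions of these theorems degenerate as $J\to\infty$, see \cite{chazelle}, so they do not reach the mean-field regime. For a continuum of agents, convergence was proved in \cite{cft,ho} under the assumption that the interaction is symmetric. Normalized means are not symmetric, but for constant $V$ they admit monotone energies. These were used by Blondel, Hendrickx and Tsitsiklis \cite{bht} to show that the continuum model approaches its set of equilibria (see also \cite{wh}), and by Jabin and Motsch \cite{jm} to study clustering in finite systems.

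An objective changes the problem, because the weight of a particle now varies as it moves. There is no symmetry, and the weighted energy is no longer monotone. The goal of this paper is to prove convergence without either structure.

Our argument proceeds from the outside to the inside. Particles in a thin outer shell which interact over a definite distance are pulled inwards. Hence they can keep interacting only if the shell is refilled. The difficulty is that light particles in nearly empty regions move at full speed while producing almost no interaction, so they could refill the shell for free. We rule this out by showing that it is costly to move mass from dense regions to much emptier ones.

\paragraph{Main contributions}
Throughout, the domain is compact and convex, $V$ is Lipschitz, $\beta<\infty$, and the kernel satisfies Assumption~\ref{ass}. The step size $\tau$ is bounded by a fixed $\tau_0<1$.
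\begin{itemize}
\item Sections~\ref{ss:prelim}--\ref{ss:lyap}: We construct a bounded Lyapunov function which dissipates the mean interaction length and tolerates inexact updates (Theorem~\ref{thm:lyap}).
\item Section~\ref{ss:conv}: For noise $\sigma\le\sigma_0\sqrt\tau$ with a small $\sigma_0>0$, we prove that the mean-field scheme and the particle scheme converge almost surely to finitely many consensus points. The threshold $\sigma_0$ and the bound on the total interaction depend neither on $J$ nor on the initial data. Every weak solution of the noise-free continuous-time equation in the domain converges as well (Theorem~\ref{thm:conv}).
\item Section~\ref{sec:min}: We locate consensus points for the bounded confidence kernel, $\sigma=0$ and $\beta\ge C\log J$. Every global minimizer which is more than twice the confidence radius away from the others, near which $V$ is convex, and which has an initial particle nearby, is represented in the limit (Proposition~\ref{prop:min}).
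\end{itemize}
To our knowledge, Theorem~\ref{thm:conv} is the first result which gives convergence of mean-field polarized CBO as time tends to infinity, at fixed $\beta$, for non-convex objectives and kernels of finite range. Its constants are very large, and it does not cover the stochastic differential equation with $\sigma>0$.

\section{Models}

\subsection{Polarized consensus-based optimization on a bounded domain}

We write $\PP(\Omega)$ for the probability measures on $\Omega$ with the weak topology, and $B(x,r)$ for closed balls.

\begin{assumption}\label{ass}
The set $\Omega\subset\R^d$ is compact and convex, $V:\Omega\to\R$ is Lipschitz, and $0<\beta<\infty$. The kernel is $\kk(x,y)=\varphi(|x-y|)$, where $\varphi:[0,\infty)\to[0,1]$ is non-increasing, $\varphi(0)=1$, and $\varphi$ is Lipschitz in a neighborhood of $0$.
\end{assumption}

We call $\kappa:=\sup\{t:\varphi(t)>0\}\in(0,\infty]$ the range of the kernel. The three kernels tested in \cite{brw} are admissible: the Gaussian kernel, the Laplace kernel, and the bounded confidence kernel $1_{|x-y|\le\kappa}$. With $w:=\exp(-\beta(V-\min V))$ we define, for $\rho\in\PP(\Omega)$,
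\begin{equation}
Z[\rho](x):=\int\kk(x,y)w(y)\dd\rho(y),\qquad
\mm[\rho](x):=\frac{\int y\,\kk(x,y)w(y)\dd\rho(y)}{Z[\rho](x)},
\end{equation}
and $v[\rho](x):=\mm[\rho](x)-x$. One has $Z[\rho]>0$ on $\supp\rho$. Where $Z[\rho]$ vanishes we set $v[\rho]:=0$.

Let $\Pi$ be the projection onto $\Omega$. Let $\Sigma(v)$ be either $|v|I$ or $\operatorname{diag}(v)$, which are the two noise models in \cite{brw}. The mean-field scheme is
\begin{equation}\label{eq:mf}
\boxed{X_{n+1}=\Pi\Big(X_n+\tau v[\rho_n](X_n)+\sigma\sqrt\tau\,\Sigma\big(v[\rho_n](X_n)\big)\xi_n\Big),}
\end{equation}
where $\rho_n$ is the law of $X_n$ and the $\xi_n$ are standard Gaussian vectors, independent of each other and of $X_0$. In the \emph{particle scheme}, each of $x_n^{(1)},\dots,x_n^{(J)}$ is updated by the same formula with its own independent noise, and $\rho_n:=\frac1J\sum_i\delta_{x_n^{(i)}}$. For $\sigma=0$ and $\tau\le1$ the projection is never active. In that case one can take for $\Omega$ the convex hull of any compact initial support. The noise-free continuous-time model is
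\begin{equation}\label{eq:pde}
\partial_t\rho_t+\operatorname{div}\big(\rho_t\,v[\rho_t]\big)=0.
\end{equation}
By a weak solution in $\Omega$ we mean a continuous curve $[0,\infty)\to\PP(\Omega)$ which solves \eqref{eq:pde} on $\R^d$ in the sense of distributions. Our result applies to every such solution, and we do not discuss existence or uniqueness.

\subsection{Energy and interaction}

For the bounded confidence kernel, $\sigma=0$ and constant $V$, the energy
\[
\iint(\kappa^2-|x-y|^2)_+\,w(x)w(y)\dd\rho(x)\dd\rho(y)
\]
is non-decreasing, cf.\ \cite{bht}. This fails in the presence of an objective. Let $d=1$, $V(x)=-x^2$, and place two particles at $\pm x_0$ with $0<x_0\le\kappa/2$. They move to $\pm x_n=\pm(1-\tau)^nx_0$. The energy is a multiple of $(\kappa^2-2x_n^2)e^{2\beta x_n^2}$, which strictly decreases if $\beta\kappa^2>2$ and $0<\tau<1$.

We measure the distance from equilibrium by the \emph{interaction}
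\begin{equation}
\DD[\rho]:=\iint\kk(x,y)\,|x-y|\dd\rho(x)\dd\rho(y).
\end{equation}
It also controls the functional $\LL_\beta[\rho]:=\frac12\int|v[\rho]|^2\dd\rho$ proposed in \cite{brw}, see \eqref{eq:small} below.

\section{Mean-field analysis}

In this section Assumption~\ref{ass} is in force and $\tau_0\in(0,1)$ is fixed.

\subsection{Preliminaries}\label{ss:prelim}

After a translation and a dilation we may assume $\Omega\subset B(0,1/2)$. Choose $r_0\in(0,1/2]$ and $L\ge1$ such that $\varphi\ge1/2$ on $[0,r_0]$, $\log\varphi$ is $L$-Lipschitz on $[0,r_0]$, and $\log w$ is $L$-Lipschitz on $\Omega$. In particular $e^{-L}\le w\le1$. Fix $r\in(0,r_0/4]$ with
\begin{equation}\label{eq:r}
Lr\le 1/16,\qquad \tau_0e^{2Lr}<1.
\end{equation}
A pair $(x,y)$ is called \emph{near} if $|x-y|\le r$ and \emph{far} otherwise. We partition $\Omega$ into $M=M(d,r)$ Borel \emph{cells} of diameter at most $r$. The letters $c,C$ denote positive constants which depend only on $d,L,r,\tau_0$ and may change from line to line. Further dependences are shown by subscripts.

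We drop the argument $\rho$ when there is no ambiguity. For $x\in\supp\rho$ let
\begin{gather*}
P_x(\mathrm dy):=\frac{\kk(x,y)w(y)}{Z(x)}\rho(\mathrm dy),\qquad f(x):=P_x(\{y:|x-y|>r\}),\\
s(x):=\int\kk(x,y)|x-y|\dd\rho(y).
\end{gather*}
Then $\mm(x)$ is the mean of $P_x$, $|v|\le1$, and
\begin{equation}\label{eq:s}
\DD=\int s\dd\rho,\qquad Z|v|\le s,\qquad rZf\le s,\qquad \int\kk(x,y)\dd\rho(y)\le CZ(x).
\end{equation}
We also use the shadow kernel from the theory of the mean-shift algorithm \cite{cheng,cm}, and its potential:
\[
H(x,y):=\int_{|x-y|^2}^1\varphi(\sqrt u)\dd u,\qquad U(x):=\int H(x,y)w(y)\dd\rho(y).
\]
We call $U(x)$ the \emph{level} of $x$. The function $H$ is continuous, $0\le H\le\kk$, and $H\ge 7r^2/2$ for $|x-y|\le3r$. Therefore
\begin{equation}\label{eq:U}
c\,\rho(B(x,3r))\le U(x)\le Z(x)\le1,\qquad \int_{B(y,r)}\frac{\mathrm d\rho(x)}{Z(x)}\le C.
\end{equation}
A cell which meets $\{U\le t\}$ has mass at most $Ct$. Splitting the integral of $|v|$ at $Z=\sqrt\DD$ and using \eqref{eq:s}, we obtain
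\begin{equation}\label{eq:small}
\rho(U\le t)\le Ct,\qquad 2\LL_\beta\le\int|v|\dd\rho\le C\sqrt{\DD}.
\end{equation}

A \emph{step} consists of a number $\tau\in(0,\tau_0]$ and an arbitrary pair $(X,X')$ of $\Omega$-valued random variables, with laws $\rho$ and $\rho'$. We put
\[
\bar x:=x+\tau v(x)\in\Omega,\qquad \eps_X:=|X'-\bar X|,\qquad \Err:=\E[Z(X)\eps_X].
\]
All quantities refer to $\rho$, except that $U'$ denotes the potential of $\rho'$. We let $(Y,Y')$ be an independent copy of $(X,X')$. By \eqref{eq:s},
\begin{equation}\label{eq:err}
\E[\kk(X,Y)(\eps_X+\eps_Y)]\le C\Err.
\end{equation}
For quantities $F_1,F_2$ depending on $\rho$ and $\tau$, we write $F_1\preccurlyeq F_2$ if there are a continuous $\Psi:\PP(\Omega)\to\R$ and a constant $C_\Psi$ such that every step satisfies
\begin{equation}\label{eq:rel}
\tau F_1\le\tau F_2+\Psi[\rho']-\Psi[\rho]+C_\Psi\Err.
\end{equation}
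This relation is transitive and is preserved by sums and positive multiples. Our aim is to show $\DD\preccurlyeq0$.

We begin with a version of the ascent property of mean shift \cite{cm} in which the neighbors move too. Define
\begin{align}
H^+(x,y)&:=H(x,y)+\kk(x,y)\big(|x-y|^2-|\bar x-y|^2\big),\notag\\
U^+(x)&:=\int H^+(x,y)w(y)\dd\rho(y)=U(x)+(2\tau-\tau^2)Z(x)|v(x)|^2.\label{eq:Uplus}
\end{align}
Then $|H^+-H|\le2\tau\kk$ and $U\le U^+\le2Z\le2$.

\begin{lemma}[Ascent of the level]\label{lem:ascent}
Every step satisfies
\begin{equation}\label{eq:pair}
H(X',Y')w(Y')\ge \big(H^+(X,Y)\big)_+w(Y)-C\kk(X,Y)\big(\tau|v(Y)|+\eps_X+\eps_Y\big).
\end{equation}
Consequently $U'(X')\ge U^+(X)-b(X)-b'$, where the function $b\ge0$ and the random variable $b'\ge0$ satisfy
\begin{equation}\label{eq:b}
\sup b\le C\tau\sqrt\DD,\qquad \int b\dd\rho\le C\tau\DD,\qquad \E b'\le C\Err.
\end{equation}
\end{lemma}

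\begin{proof}
As a function of $|x-y|^2$, $H$ is convex, and $-\kk(x,y)$ is a subgradient, even at a jump of $\varphi$. All distances are at most one, so
\[
H(X',Y')\ge H^+(X,Y)-2\kk(X,Y)(\eps_X+|Y'-Y|).
\]
Since the left side is non-negative, $H^+$ can be replaced by its positive part, which is at most $3\kk$. Multiply by $w(Y')\le 1$, and use that $w$ is $L$-Lipschitz and $|Y'-Y|\le\tau|v(Y)|+\eps_Y$. This gives \eqref{eq:pair}. Now integrate over $(Y,Y')$ and let $b(x):=C\tau\int\kk(x,y)|v(y)|\dd\rho(y)$. The bounds \eqref{eq:b} follow from \eqref{eq:small}, \eqref{eq:s} and \eqref{eq:err}.
\end{proof}

\subsection{Short-range interactions}

For $a\in\R$ we define the far interaction outside a ball by
\[
S(a):=\iint_{|x-y|>r,\ \max(|x|^2,|y|^2)>a}\kk(x,y)\dd\rho(x)\dd\rho(y).
\]
Thus $S(a)=0$ for $a\ge1/4$, whereas $S(-1)$ counts all far pairs.

\begin{proposition}\label{prop:short}
It holds that $\DD\preccurlyeq CS(-1)$.
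\end{proposition}

\begin{proof}
Let $x,y\in\supp\rho$ with $\ell:=|x-y|\le r$, and let $B:=B(x,2r)$. The density of $P_x(\cdot\mid B)$ with respect to $P_y(\cdot\mid B)$ lies in $[e^{-2L\ell},e^{2L\ell}]$. By \eqref{eq:r}, the means of these two measures differ by at most $2r(e^{2L\ell}-1)\le\ell/2$. Moreover $P_x(B^c)\le f(x)$ and $P_y(B^c)\le f(y)$. Hence
\[
|\mm(x)-\mm(y)|\le\ell/2+f(x)+f(y),\qquad |\bar x-\bar y|\le\ell-\tau\big(\ell/2-f(x)-f(y)\big).
\]
Take $\Psi[\rho]:=\iint(r-|x-y|)_+\dd\rho\dd\rho$. Far pairs contribute a non-negative amount to its increment. By \eqref{eq:U} and \eqref{eq:err} we get
\[
\Psi[\rho']-\Psi[\rho]\ge\frac\tau2\iint_{|x-y|\le r}|x-y|\dd\rho\dd\rho-C\tau\int Zf\dd\rho-C\Err.
\]
Both $\int Zf\dd\rho$ and the far part of $\DD$ are bounded by $S(-1)$.
\end{proof}

\subsection{A convex weight for the outer shell}

Set $h:=\tau_0(1-\tau_0)r^2/2\le r^2/8$ and $N:=L^2/(1-\tau_0)^2$. Until the end of Section~\ref{ss:rim} we fix $a\in[-1,1/4]$ and let
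\[
G(x):=e^{-N/4}\big(e^{N|x|^2}-e^{N(a-h)}\big)_+ .
\]
This function is convex, and on $\Omega$ it is $C$-Lipschitz with values in $[0,1]$. It vanishes for $|x|^2\le a-h$, and $G\ge c$ for $|x|^2>a$. The large exponent is the usual convexification device from Carleman estimates. Here it absorbs the variation of the Gibbs weights. We also let
\[
\fo(x):=P_x\big(\{y:|x-y|>r,\ \max(|x|^2,|y|^2)>a+h\}\big),
\]
so that $\int Z\fo\dd\rho\le S(a+h)$.

\begin{lemma}\label{lem:weight}
For every Borel function $\chi:\Omega\to[0,1]$ and every $\tau\in(0,\tau_0]$,
\begin{align*}
\frac1\tau\int\chi(x)\big(G(x)-G(\bar x)\big)\dd\rho(x)\ge{}& c\int\chi fG\dd\rho-C\int\chi\fo\dd\rho\\
&-C\iint_{|x-y|\le r}\chi(x)(1-\chi(y))\frac{|x-y|}{Z(x)}\dd\rho(x)\dd\rho(y).
\end{align*}
\end{lemma}

\begin{proof}
Put $\Delta(x,y):=G(x+\tau_0(y-x))-G(x)$. By convexity,
\begin{equation}\label{eq:jensen}
G(\bar x)-G(x)\le\frac\tau{\tau_0}\int\Delta(x,y)P_x(\mathrm dy),\qquad \Delta(x,y)\le\tau_0G(y).
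\end{equation}
If $(x,y)$ is far and $|x|^2,|y|^2\le a+h$, then
\[
|x+\tau_0(y-x)|^2=(1-\tau_0)|x|^2+\tau_0|y|^2-\tau_0(1-\tau_0)|x-y|^2\le a-h,
\]
so $\Delta(x,y)=-G(x)$. For all other pairs $\Delta(x,y)\le1-G(x)$. Thus the far part of the integral in \eqref{eq:jensen} is at most $-f(x)G(x)+\fo(x)$.

For near pairs we use the two-point inequality
\begin{equation}\label{eq:two}
e^{2L|x-y|}\Delta(x,y)_+\le\Delta(y,x)_- .
\end{equation}
To prove it, let $\gamma(t):=G(x+t(y-x))$, $p(t):=N|x+t(y-x)|^2$ and $\Lambda:=2\sqrt{2N}|x-y|$. Since $p''=\Lambda^2/4$, we have $(e^p)''=(p''+p'^2)e^p\ge\Lambda(e^p)'$. The function $\gamma$ is convex and piecewise smooth, so $e^{-\Lambda t}\gamma'(t)$ is non-decreasing. Integrating $\gamma'(t+1-\tau_0)\ge e^{\Lambda(1-\tau_0)}\gamma'(t)$ over $[0,\tau_0]$ gives $-\Delta(y,x)\ge e^{\Lambda(1-\tau_0)}\Delta(x,y)$. By the choice of $N$, this implies \eqref{eq:two}.

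Fix $y\in\supp\rho$ and let $Q_y:=P_y(\cdot\mid B(y,r))$. For $x\in B(y,r)$ we have $w(y)\le e^{L|x-y|}w(x)$ and
\[
Z(x)\ge e^{-L|x-y|}\int_{B(y,r)}\kk(y,z)w(z)\dd\rho(z).
\]
It follows that
\[
\int_{B(y,r)}\Delta(x,y)_+\frac{\kk(x,y)w(y)}{Z(x)}\dd\rho(x)\le\int e^{2L|x-y|}\Delta(x,y)_+\,Q_y(\mathrm dx).
\]
The right side is at most $\int\Delta(y,x)_-Q_y(\mathrm dx)$ by \eqref{eq:two}, and at most $\tau_0e^{2Lr}G(y)$ by \eqref{eq:jensen}. Average these bounds with weights $1-f(y)$ and $f(y)$. This yields the bound
\[
\int_{B(y,r)}\Delta(y,x)_-\,P_y(\mathrm dx)+\tau_0e^{2Lr}f(y)G(y).
\]
We integrate against $\chi(y)\rho(\mathrm dy)$ and use $\chi(x)\le\chi(y)+\chi(x)(1-\chi(y))$ and $\Delta(x,y)\le C|x-y|$. The negative parts cancel, and we obtain
\begin{align*}
\iint_{|x-y|\le r}\chi(x)\Delta(x,y)P_x(\mathrm dy)\rho(\mathrm dx)\le{}&\tau_0e^{2Lr}\int\chi fG\dd\rho\\
&+C\iint_{|x-y|\le r}\chi(x)(1-\chi(y))\frac{|x-y|}{Z(x)}\dd\rho\dd\rho.
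\end{align*}
Adding the far part and recalling $\tau_0e^{2Lr}<1$ proves the lemma.
\end{proof}

\subsection{Sparse levels}\label{ss:levels}

The choice $\chi=1$ in Lemma~\ref{lem:weight} is not sufficient, because $S(a+h)$ controls $\int Z\fo\dd\rho$ but not $\int\fo\dd\rho$. We therefore discard the particles whose level lies below a threshold $\mu$. This creates errors when particles cross the threshold, so we place it where there is little mass.

Let $\psi(u):=1$ for $u\le1$ and $\psi(u):=u^{-10}$ for $u\ge1$. By \eqref{eq:U}, with the sum running over the cells $Q$ of positive mass,
\begin{equation}\label{eq:A}
A_\mu[\rho]:=\int\psi(U/\mu)\dd\rho\le C\sum_Q\min\big\{\rho(Q),\,\mu^{10}\rho(Q)^{-9}\big\}\le C\mu .
\end{equation}
We call $\mu>0$ \emph{$\theta$-sparse} if $A_\mu[\rho]\le\theta^6\mu$. Given a step, put $\psi_\mu:=\psi(U^+/\mu)$ and $\chi_\mu:=1-\psi_\mu$. Note that $\chi_\mu(x)>0$ implies $2Z(x)\ge U^+(x)>\mu$. The two errors caused by the threshold are
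\begin{align*}
R_\mu&:=\iint_{|x-y|\le r}\chi_\mu(x)\psi_\mu(y)\frac{|x-y|}{Z(x)}\dd\rho(x)\dd\rho(y),\\
T_\mu&:=\E\big[\big(\psi(U'(X')/\mu)-\psi_\mu(X)\big)_+\big].
\end{align*}

\begin{lemma}\label{lem:sparse}
Let $\theta\le c$ be sufficiently small, and let $\mathcal S$ be the set of $\theta$-sparse numbers in $\{\theta2^{-i}:i\ge0\}$. Then every step satisfies
\[
\sum_{\mu\in\mathcal S}\mu\,(\tau R_\mu+T_\mu)\le C\theta^{6/5}\tau\DD+C\Err.
\]
\end{lemma}

\begin{proof}
All sums run over $\mu\in\mathcal S$. For $q\ge1$ they obey $\sum_{\mu\le t}\mu^q\le2t^q$ and $\sum_{\mu\ge t}\mu^{-q}\le2t^{-q}$. Sparseness and $U^+\ge U$ give
\begin{equation}\label{eq:sp}
\int\psi_\mu\dd\rho\le\theta^6\mu,\qquad \rho(U\le t)\le\theta^6\mu\,(t/\mu)^{10}\quad\text{for }t\ge\mu.
\end{equation}
Let $K:=\theta^{-1/5}$. We call $\mu$ \emph{calm} if $\mu>\theta^{-2}\sqrt\DD$.

\emph{Step 1: calm thresholds.} We claim that, if $\mu\in\mathcal S$ is calm and $x\in\supp\rho$, then
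\begin{equation}\label{eq:claim}
U^+(x)>\mu\ \text{ and }\ U(y)\le K\mu\text{ for some }y\in\Omega\cap B(x,r)\quad\Longrightarrow\quad f(x)\ge1/2.
\end{equation}
By \eqref{eq:U} at $y$ we have $\rho(B(x,2r))\le CK\mu$. Suppose that $f(x)<1/2$. Then $\rho(B(x,r))\ge Z(x)/2\ge\mu/4$. Points $z\in B(x,r)$ with $f(z)\le1/2$ satisfy
\[
U(z)\le Z(z)\le2\rho(B(z,r))\le CK\mu.
\]
By \eqref{eq:sp} their total mass is at most $C\theta^4\mu\le\mu/8$. The other points of $B(x,r)$ thus have mass at least $\mu/8$. They satisfy $s(z)\ge rZ(z)/2\ge c\rho(B(x,r))\ge c\mu$. Hence $\DD\ge c\mu^2$, which contradicts $\DD<\theta^4\mu^2$ for small $\theta$.

\emph{Step 2: the terms $R_\mu$.} We split $\sum\mu R_\mu$ into three parts. On $\{U^+(y)\ge K\mu\}$ we use $\chi_\mu/Z\le2/\mu$ and $\int_{B(y,r)}|x-y|\dd\rho(x)\le2s(y)$. This part is at most
\[
C\int s(y)\sum_{\mu\le U^+(y)/K}\Big(\frac{\mu}{U^+(y)}\Big)^{10}\dd\rho(y)\le CK^{-10}\DD=C\theta^2\DD.
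\]
By \eqref{eq:U} and \eqref{eq:sp} we always have $R_\mu\le C\theta^6\mu$. So the thresholds which are not calm contribute at most $C\theta^6\cdot\theta^{-4}\DD$. In the remaining part $\mu$ is calm and $U^+(y)<K\mu$. There \eqref{eq:claim} gives $Z(x)\le Cs(x)$ whenever $\chi_\mu(x)>0$, and the contribution is at most
\[
C\theta^6\int\frac{s(x)}{Z(x)^2}\sum_{\mu<2Z(x)}\mu^2\dd\rho(x)\le C\theta^6\DD.
\]

\emph{Step 3: the terms $T_\mu$ where $b$ is small.} The integrand of $T_\mu$ vanishes unless $U^+(X)>\mu$. For $0\le t\le u/2$ we have $\psi(u-t)-\psi(u)\le C\psi(u)t/u$. Hence $\psi(u-t)-\psi(u)\le Ct/u$ for all $t\ge0$. By Lemma~\ref{lem:ascent}, on the event $\{b(X)\le U^+(X)/2\}$ the integrand is at most
\[
C\,1_{U^+(X)>\mu}\,\frac{\psi_\mu(X)b(X)+b'}{U^+(X)}.
\]
After multiplication by $\mu$ and summation, the term with $b'$ gives at most $C\E b'\le C\Err$. The other term gives at most
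\[
C\sum_\mu\int_{\{U^+>\mu\}}\psi_\mu\,b\dd\rho .
\]
We split this sum as in Step 2 and use \eqref{eq:b}. The sets $\{U^+\ge K\mu\}$ contribute at most $CK^{-10}\int b\dd\rho\le C\theta^2\tau\DD$. The thresholds which are not calm contribute at most $C\tau\sqrt\DD\sum_{\mu\le\theta^{-2}\sqrt\DD}\theta^6\mu\le C\theta^4\tau\DD$. For calm $\mu$, \eqref{eq:claim} with $y=x$ shows that $s\ge c\mu$ on $\{\mu<U^+<K\mu\}$. This set therefore has mass at most $C\DD/\mu$, and the last part is at most
\[
C\sum_{\mu>\theta^{-2}\sqrt\DD}\tau\DD^{3/2}\mu^{-1}\le C\theta^2\tau\DD.
\]

\emph{Step 4: the terms $T_\mu$ where $b$ is large.} It remains to treat the event $\{\mu<U^+(X)<2b(X)\}$. Put $t:=2\sup b\le C\tau\sqrt\DD$. The event is empty unless $\mu<t$, and it is contained in $\{U(X)\le t\}$. By \eqref{eq:A} for $\rho'$ and \eqref{eq:sp} for $\rho$, its contribution to $T_\mu$ is at most
\[
\min\big\{A_\mu[\rho'],\,\rho(U\le t)\big\}\le C\min\big\{\mu,\ \theta^6t^{10}\mu^{-9}\big\}.
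\]
Multiply by $\mu$ and split the sum at $\mu=\theta^{3/5}t$. The result is at most $C\theta^{6/5}t^2\le C\theta^{6/5}\tau\DD$.
\end{proof}

Which thresholds are sparse depends on $\rho$, and hence on time. In the next proof they are selected by a maximum, so that switching between them has a favorable sign.

\begin{proposition}\label{prop:level}
For every $\eta>0$ it holds that $\int GfU^+\dd\rho\preccurlyeq C_\eta S(a+h)+\eta\DD$.
\end{proposition}

\begin{proof}
Let $\theta_1>0$ be small and $\theta_{j+1}:=\theta_j^{32}$ for $1\le j\le M$. With $\lambda$ running over $\{2^{-i}:i\ge0\}$, define
\begin{equation}
\boxed{\begin{gathered}
W_\mu[\rho]:=\int\big(1-\psi(U/\mu)\big)(2-G)\dd\rho,\\
\Psi[\rho]:=\sum_\lambda\lambda\max_{1\le j\le M+1}\big(W_{\theta_j\lambda}[\rho]+\theta_j^7\lambda\big).
\end{gathered}}
\end{equation}
Each $W_\mu$ is continuous because $H$ is, and the series converges uniformly. Thus $\Psi$ is continuous.

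We first show that, for any maximizing index $j=j(\lambda)$, the number $\mu(\lambda):=\theta_j\lambda$ is $\theta_j$-sparse. Let $W_0:=\int(2-G)\dd\rho$. Since $1\le 2-G\le2$, we have $W_0-2A_\mu\le W_\mu\le W_0-A_\mu$. The $M+1$ intervals $(\theta_i^8\lambda,\theta_i^{1/4}\lambda]$ are disjoint, so one of them contains none of the $M$ cell masses. For this $i$ and small $\theta_1$, \eqref{eq:A} gives
\[
A_{\theta_i\lambda}\le C\lambda\big(\theta_i^8+\theta_i^{31/4}\big)\le\tfrac12\theta_i^7\lambda.
\]
The maximum is therefore at least $W_0$. This forces $A_{\theta_j\lambda}\le\theta_j^7\lambda=\theta_j^6\mu(\lambda)$, as claimed.

Using the maximizing indices of $\rho$ also for $\rho'$, we find
\begin{equation}\label{eq:env}
\Psi[\rho']-\Psi[\rho]\ge\sum_\lambda\lambda\big(W_{\mu(\lambda)}[\rho']-W_{\mu(\lambda)}[\rho]\big).
\end{equation}
Since $U\le U^+$, we have $W_\mu[\rho]\le\int\chi_\mu(2-G)\dd\rho$. Together with Lemma~\ref{lem:weight} this yields
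\begin{align*}
W_\mu[\rho']-W_\mu[\rho]&\ge\E\big[\chi_\mu(X)(G(X)-G(X'))\big]-2T_\mu\\
&\ge c\tau\int\chi_\mu fG\dd\rho-C\tau\int\chi_\mu\fo\dd\rho-C\E[\chi_\mu(X)\eps_X]-C(\tau R_\mu+T_\mu).
\end{align*}
We have $\chi_{\mu(\lambda)}(x)\ge1/2$ for $\lambda\le U^+(x)/2$, and $\chi_{\mu(\lambda)}(x)=0$ for $\lambda\ge2Z(x)/\theta_{M+1}$. As $U^+\le2$, it follows that
\[
\frac{U^+}4\le\sum_\lambda\lambda\chi_{\mu(\lambda)}\le\frac{4Z}{\theta_{M+1}}.
\]
To sum the errors, we group the $\lambda$ according to $j=j(\lambda)$, write $\lambda=\mu(\lambda)/\theta_j$, and apply Lemma~\ref{lem:sparse} with $\theta=\theta_j$. Then \eqref{eq:env} becomes
\[
\Psi[\rho']-\Psi[\rho]\ge c\tau\int GfU^+\dd\rho-\frac{C}{\theta_{M+1}}\big(\tau S(a+h)+\Err\big)-C\theta_1^{1/5}\tau\DD.
\]
It remains to choose $\theta_1$ small in terms of $\eta$.
\end{proof}

\subsection{Particles at the edge of the confidence region}\label{ss:rim}

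Proposition~\ref{prop:level} weights particles by $U^+$, whereas $S(a)$ weights them by $Z$. The two are not comparable if most neighbors of a particle lie at the edge of its confidence region. In the outer shell such a particle moves at a definite speed, so its level rises quickly. This gives the missing estimate.

\begin{proposition}\label{prop:rim}
For all sufficiently large $K\ge C$ it holds that
\[
S(a)\preccurlyeq CK\int GfU^+\dd\rho+CS(a+h)+CK^{-1/2}\DD.
\]
\end{proposition}

\begin{proof}
Let $\Theta(x,y):=G(x)^2\min\{1,(|x-y|-r)_+/r\}$ and
\[
\Psi[\rho]:=\iint\Theta(x,y)H(x,y)w(y)\dd\rho(x)\dd\rho(y).
\]
Write $\Theta:=\Theta(X,Y)$ and $\Theta':=\Theta(X',Y')$. Since $G(X)^2-G(X')^2\le2G(X)(G(X)-G(X'))$, we have
\[
(\Theta-\Theta')_+\le CG(X)1_{|X-Y|>r}\,(\tau+\eps_X+\eps_Y).
\]
Multiply \eqref{eq:pair} by $\min\{\Theta,\Theta'\}=\Theta-(\Theta-\Theta')_+$. Using $(H^+)_+\le H+2\tau\kk$ and \eqref{eq:err}, we get $\Psi[\rho']-\Psi[\rho]\ge\int I\dd\rho-C\Err$, where
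\begin{align*}
I(x):={}&\int\Theta(x,y)(H^+-H)(x,y)\,w(y)\dd\rho(y)\\
&-C\tau G(x)\int_{|x-y|>r}\big(H(x,y)+\tau\kk(x,y)+\kk(x,y)|v(y)|\big)\dd\rho(y).
\end{align*}
Let $\Gamma:=\{x\in\supp\rho:Z(x)>KU^+(x)\}$. We claim that on $\supp\rho$
\begin{equation}\label{eq:I}
cG^2fZ\le\frac I\tau+CKGfU^++C1_\Gamma\Big(\frac ZK+Z\fo+\sqrt\DD\Big).
\end{equation}
Outside $\Gamma$ this follows from $I\ge-C\tau GfZ$ and $Z\le KU^+$. It is trivial where $G=0$.

For $x\in\Gamma$, \eqref{eq:U} gives
\begin{equation}\label{eq:nearmass}
P_x(B(x,2r))\le CU(x)/Z(x)\le C/K.
\end{equation}
Suppose in addition that $G(x)>0$, so that $|x|^2>a-h$. Every far $y$ which is not counted in $\fo(x)$ satisfies
\[
2x\cdot(y-x)=|y|^2-|x|^2-|x-y|^2\le2h-r^2\le-r^2/2.
\]
All other $y$ satisfy $2x\cdot(y-x)\le1$. Integrating against $P_x$ and using $2|x|\le1$, we obtain $|v(x)|+2\fo(x)+C/K\ge r^2/2$. For large $K$ this implies
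\begin{equation}\label{eq:speed}
|v(x)|^2+\fo(x)\ge c.
\end{equation}
By \eqref{eq:Uplus} it follows that $\tau Z\le CU^++CZ\fo\le CZ/K+CZ\fo$ at $x$. By \eqref{eq:Uplus} and \eqref{eq:nearmass}, the first term of $I(x)$ is at least $\tau G^2Z|v|^2-C\tau Z/K$. By \eqref{eq:small}, the second term is at least $-C\tau(U+\tau Z+\sqrt\DD)$. Together with $U\le Z/K$ and \eqref{eq:speed}, these bounds prove \eqref{eq:I}.

For large $K$, \eqref{eq:nearmass} shows that $f\ge1/2$ on $\Gamma$, and so $Z\le Cs$ there. Hence $\int_\Gamma Z\dd\rho\le C\DD$. For every $t>0$ we also have
\[
\rho(\Gamma)\le\rho(U\le t)+\rho(\Gamma\cap\{Z>Kt\})\le Ct+\frac{C\DD}{Kt}.
\]
Optimizing in $t$ gives $\rho(\Gamma)\le C\sqrt{\DD/K}$. We now integrate \eqref{eq:I}. Since $\kk$ is symmetric and $G\ge c$ on $\{|x|^2>a\}$, we have $S(a)\le C\int G^2fZ\dd\rho$, and the assertion follows.
\end{proof}

\subsection{The Lyapunov function}\label{ss:lyap}

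\begin{theorem}[Lyapunov inequality]\label{thm:lyap}
Let Assumption~\ref{ass} hold and let $\tau_0\in(0,1)$. There are a constant $C_*$ and a continuous function $\Phi:\PP(\Omega)\to[0,C_*]$ with the following property. For every $\tau\in(0,\tau_0]$ and all $\Omega$-valued random variables $X,X'$ with laws $\rho,\rho'$,
\begin{equation}\label{eq:lyap}
\boxed{\Phi[\rho']\le\Phi[\rho]-\tau\DD[\rho]+C_*\,\E\Big[Z[\rho](X)\,\big|X'-X-\tau v[\rho](X)\big|\Big].}
\end{equation}
The constant depends only on $d$, $\operatorname{diam}\Omega$, $\beta\operatorname{Lip}(V)$, $\tau_0$, and the restriction of $\varphi$ to a neighborhood of $0$.
\end{theorem}

\begin{proof}
Given $\eta>0$, we first choose $K$ large in Proposition~\ref{prop:rim}. Then we apply Proposition~\ref{prop:level} with a parameter much smaller than $\eta/K$. This shows that
\begin{equation}\label{eq:ind}
S(a)\preccurlyeq C_\eta S(a+h)+\eta\DD\qquad\text{for all }a\in[-1,1/4]\text{ and }\eta>0.
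\end{equation}
Call $a$ \emph{good} if $S(a)\preccurlyeq\eta\DD$ for every $\eta>0$. All $a\ge1/4$ are good. If $a\in[-1,1/4]$ and $a+h$ is good, then $S(a+h)\preccurlyeq(\eta/C_\eta)\DD$, so \eqref{eq:ind} shows that $a$ is good. After finitely many iterations we find that $-1$ is good.

Proposition~\ref{prop:short} now gives $\DD\preccurlyeq\DD/2$, and hence $\DD\preccurlyeq0$. If $\Psi$ is the corresponding function in \eqref{eq:rel}, we take $\Phi:=\max\Psi-\Psi$. It is a finite linear combination of a constant and the bounded functions constructed above. The number of terms, the coefficients and the bounds are controlled by $d,L,r,\tau_0$.
\end{proof}

\subsection{Convergence to finitely many consensus points}\label{ss:conv}

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{ass} hold and let $\tau_0\in(0,1)$. There are $\sigma_0>0$ and $C<\infty$, with the same dependences as $C_*$, such that the following holds for all $\tau\in(0,\tau_0]$, all $\sigma\in[0,\sigma_0\sqrt\tau]$ and all initial data in $\Omega$.
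\begin{enumerate}
\item[(i)] The mean-field scheme \eqref{eq:mf} and the particle scheme with any $J$ satisfy
\[
\E\sum_{n=0}^\infty\tau\big(\DD[\rho_n]+\LL_\beta[\rho_n]^2\big)\le C.
\]
\item[(ii)] The process $X_n$, respectively every particle $x_n^{(i)}$, converges almost surely. The measures $\rho_n$ converge in the Wasserstein-2 distance, almost surely in the particle case. The limit $\rho_\infty$ is a finite convex combination of Dirac measures whose locations have mutual distances at least $\kappa$. If $\kappa>\operatorname{diam}\Omega$, it is a single Dirac measure.
\item[(iii)] Every weak solution of \eqref{eq:pde} in $\Omega$ satisfies $\int_0^\infty\DD[\rho_t]\dd t\le C$, and it converges in the Wasserstein-2 distance to a measure of the same form.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\bar X_n\in\Omega$ and $\Pi$ is $1$-Lipschitz, both noise models give
\[
\E\big[|X_{n+1}-\bar X_n|\ \big|\ X_n\big]\le\sigma\sqrt{\tau d}\,|v[\rho_n](X_n)|.
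\]
By \eqref{eq:s}, the expectation in \eqref{eq:lyap} is at most $\sigma_0\sqrt d\,\tau\DD[\rho_n]$. With $\sigma_0:=1/(2C_*\sqrt d)$, summation over $n$ gives $\sum_n\tau\DD[\rho_n]\le2C_*$. For the particle scheme we apply \eqref{eq:lyap} to each realization, with $(X,X')=(x_n^{(i)},x_{n+1}^{(i)})$ and a uniformly random index $i$. Taking expectations gives the same bound. The estimate for $\LL_\beta$ follows from \eqref{eq:small}.

(ii) In the mean-field case, the same estimates show that
\[
\ell_n:=\E\big[Z[\rho_n](X_n)\,|X_{n+1}-X_n|\big]
\]
is summable. The analogous statement holds for the particle scheme. There $Z\ge c/J$ at every particle, so all paths have finite length almost surely, and they converge.

For the mean-field scheme, let $g\ge0$ be Lipschitz with support of diameter at most $r$, and put $g_n:=\int g\dd\rho_n$. Since $g\ge 0$,
\[
g_{n+1}-g_n\ge-\operatorname{Lip}(g)\,\E\big[1_{g(X_n)>0}|X_{n+1}-X_n|\big].
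\]
By \eqref{eq:U} we have $g_n\le C_gZ[\rho_n]$ on $\Omega\cap\{g>0\}$. Therefore
\[
g_{n+1}^2\ge g_n^2+2g_n(g_{n+1}-g_n)\ge g_n^2-C_g\ell_n.
\]
As $g_n$ is bounded and non-negative, it converges. Such functions $g$ span a dense subspace of $C(\Omega)$. Hence $\rho_n$ converges weakly to some $\rho_\infty$, and by compactness of $\Omega$ also in the Wasserstein-2 distance.

In either scheme, suppose that two points of $\supp\rho_\infty$ had a distance in $(0,\kappa)$. Small open balls around them would give $\liminf_n\DD[\rho_n]>0$, which is excluded by (i). So $\supp\rho_\infty$ is $\kappa$-separated, and therefore finite.

It remains to show that $X_n$ converges. Let $O:=\{x\in\Omega:\dist(x,\supp\rho_\infty)<r/2\}$. By \eqref{eq:U} and weak convergence, $Z[\rho_n]$ is bounded below on $O$, uniformly for large $n$. Hence $\sum_n1_O(X_n)|X_{n+1}-X_n|<\infty$ almost surely. By Fatou's lemma, $\liminf_n\dist(X_n,\supp\rho_\infty)=0$ almost surely. On a path with both properties, choose a time at which this distance and the tail of the series are both below $r/4$. From then on the path stays in $O$ and has finite length.

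(iii) We use the superposition principle \cite[Theorem~8.2.1]{ags}. It states that, on a bounded time interval, a weakly continuous probability solution of a continuity equation with bounded Borel velocity is the family of time marginals of a random integral curve. Let $X_t$ be such a curve on $[0,T+1]$. Apply \eqref{eq:lyap} to $(X_t,X_{t+\tau})$, integrate over $t\in[0,T]$ and divide by $\tau$. This gives
\[
\int_0^T\DD[\rho_t]\dd t\le C_*+C_*\,\E\int_0^T\Big|\frac{X_{t+\tau}-X_t}\tau-\dot X_t\Big|\dd t.
\]
The curves are uniformly Lipschitz, so the last term vanishes as $\tau\to0$ by dominated convergence. For smooth $g$ as in (ii), the equation, \eqref{eq:U} and \eqref{eq:s} give
\[
\Big|\frac{\mathrm d}{\mathrm dt}\Big(\int g\dd\rho_t\Big)^2\Big|\le C_g\int Z|v|\dd\rho_t\le C_g\DD[\rho_t]
\]
for almost every $t$. Thus $\rho_t$ converges, and the limit is identified as in (ii).
\end{proof}

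By (i), the expected number of iterations with $\DD[\rho_n]>\eta$ is at most $C/(\tau\eta)$, whatever the size of the swarm. This does not bound the time of the last such iteration. Already without an objective, a light group between two clusters can merge them after an arbitrarily long delay \cite{bht}.

\section{Detection of multiple minima}\label{sec:min}

Every Dirac measure is stationary, so no statement about the location of $\rho_\infty$ can hold for all initial data. For finite swarms with a particle near each minimizer, an elementary argument shows that the consensus points of Theorem~\ref{thm:conv} do approximate the minimizers.

\begin{proposition}\label{prop:min}
Under Assumption~\ref{ass}, consider the particle scheme with $\kk(x,y)=1_{|x-y|\le\kappa}$, $\sigma=0$ and $\tau\in(0,1)$. Let $z\in\Omega$ satisfy $V(y)>V(z)$ for all $y\in\Omega$ with $0<|y-z|\le2\kappa$, and let $V$ be convex in a neighborhood of $z$ in $\Omega$. There are $\delta,C>0$, depending only on $\Omega,V,z,\kappa,\tau$, such that the following holds. If $J\ge2$, $\beta\ge C\log J$, and some initial particle lies in $B(z,\delta)$, then $\rho_\infty$ has an atom $z_\infty$ with $|z_\infty-z|<\kappa/2$ and
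\[
V(z_\infty)\le\min_{i\,:\,x_0^{(i)}\in B(z,\delta)}V(x_0^{(i)})+\frac{\log(2J)}\beta.
\]
\end{proposition}

\begin{proof}
In this proof constants do not depend on $\beta$ or $J$, and a particle \emph{sees} those within distance $\kappa$. Assume $V(z)=0$ and let $L_V:=\operatorname{Lip}(V)$. By compactness there is $R\in(0,\kappa/2)$ such that $V$ is convex on $B:=\Omega\cap B(z,R)$ and positive on $\Omega\cap B(z,2\kappa+R)\setminus\{z\}$. For $0<t\le R$ let
\[
\gamma(t):=\min\big\{1,\ \inf\{V(y):y\in\Omega,\ t\le|y-z|\le2\kappa+R\}\big\}>0.
\]
Suppose that a particle $x\in B(z,\kappa+R)$ sees particles whose weights $e^{-\beta V}$ sum to at least $\frac12e^{-\beta\gamma(t)/2}$. Then, for $\beta\ge C_t\log J$,
\begin{equation}\label{eq:lap}
|\mm(x)-z|\le t+CJe^{-\beta\gamma(t)/2}\le2t.
\end{equation}
Let $t_1:=R/4$. Choose $t_2\le R/3$ and $\delta\le t_2$ such that
\[
3L_Vt_2\le\gamma(t_1)/2,\qquad(1-\tau)(\kappa+3t_2)+\tau R/2\le\kappa-3t_2,\qquad L_V\delta\le\gamma(t_2)/2.
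\]
We call $B(z,3t_2)$ the core. Let $F_n$ be the total weight of the particles in $B$ at time $n$, so that $F_0\ge e^{-\beta\gamma(t_2)/2}$. We prove $F_n\ge F_0/2$ by induction, and consider the steps up to which this bound is known.

The particles in $B$ see one another. By \eqref{eq:lap} their means lie in $B(z,2t_2)$. Hence they stay in $B$, enter the core within $C$ steps, and remain there. If a particle outside $B$ sees a core particle, then \eqref{eq:lap} with $t=t_1$ puts its mean in $B(z,R/2)$. Its next position lies in $B(z,\kappa-3t_2)$, from where it sees the whole core. Repeating this, it enters $B$ within $C$ steps. Call a step \emph{disturbed} if a particle in $B$ sees one outside $B$. In such a step, either a particle in $B$ is outside the core, or a particle outside $B$ sees a core particle. So there are at most $CJ$ disturbed steps.

Let $x_i$ be the particles in $B$ at time $n$, let $p_i:=e^{-\beta V(x_i)}/F_n$, and put $\bar\mm:=\sum_ip_ix_i$. Convexity of $V$ and Jensen's inequality give
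\[
\sum_ie^{-\beta V((1-\tau)x_i+\tau\bar\mm)}\ge F_n\sum_ip_i\exp\Big(\beta\tau\Big(V(x_i)-\sum_jp_jV(x_j)\Big)\Big)\ge F_n.
\]
In an undisturbed step $\mm(x_i)=\bar\mm$, and so $F_{n+1}\ge F_n$. In a disturbed step, $\gamma(t_2)\le\gamma(R)$ gives
\[
|\mm(x_i)-\bar\mm|\le CJe^{-\beta\gamma(R)}/F_n\le CJe^{-\beta\gamma(R)/2}.
\]
Since $V$ is Lipschitz, multiplying over all steps yields $F_{n+1}\ge F_0\exp(-C\beta J^2e^{-\beta\gamma(R)/2})$. This is at least $F_0/2$ for $\beta\ge C\log J$, which closes the induction.

The diameter of $B$ is less than $\kappa$. By Theorem~\ref{thm:conv}, all particles which enter $B$ converge to one point $z_\infty\in B$. Thus $Je^{-\beta V(z_\infty)}\ge F_0/2$, which implies the assertion.
\end{proof}

If $V$ has finitely many global minimizers at mutual distances greater than $2\kappa$ and is convex near each of them, the proposition applies to all of them at once. The resulting atoms are distinct, and no cooling schedule is needed.

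\section{Conclusion and outlook}

We proved that polarized CBO on a compact convex domain converges to finitely many consensus points for every Lipschitz objective and every finite $\beta$, provided the step size is below one and the noise is small. The proof combines a convex weight, which absorbs the objective, with thresholds placed in gaps of the mass distribution, which deal with the normalization.

Several questions remain open. The thresholds in Section~\ref{ss:levels} are doubly exponentially small in the number of cells, so our constants have no practical value, and $\sigma_0$ is far below the noise levels used in computations. The condition $\sigma\le\sigma_0\sqrt\tau$ also excludes the Fokker--Planck equation with diffusion. Lemma~\ref{lem:weight} uses $\tau_0<1$, and we do not know whether the theorem holds at $\tau=1$ for general objectives. Finally, Proposition~\ref{prop:min} requires $\beta\ge C\log J$. A mean-field version would have to control particles which see only an exponentially small fraction of a cluster.

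\end{document}
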